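\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gb}{\bar G}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Maximum-Likelihood Decoding in Massive MIMO:\\ Complex Channels Are Equivalent to Real Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact analyses of decoders for large multiple-input multiple-output systems often assume a real iid Gaussian channel, although wireless channels are complex. We prove that the two models are equivalent for the maximum-likelihood (ML) decoder, whose error rate is not rigorously known in either. For every binary code, every signal-to-noise ratio and every antenna ratio, the ML bit error rate has the same upper and lower limits in probability on the complex channel as on the real channel of twice the dimensions. The same holds for multiuser Alamouti transmission and for other block-structured Gaussian channels. The proof shows that the expected ML costs differ by $O(\sqrt n)$, which is the optimal order, and that this accuracy determines the error rate. We also obtain a two-sided real--complex comparison for arbitrary Gaussian min-max problems, with no convexity assumption. The main tool is a dimension-free Gaussian inequality for antisymmetric bilinear forms.
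\end{abstract}

\section{Introduction}

A complex multiple-input multiple-output (MIMO) channel can be written as a real channel of twice the dimensions. The resulting matrix is not iid, since every Gaussian variable appears in it twice, and the classical Gaussian comparison theorems do not apply to it. Thrampoulidis, Xu and Hassibi \cite{TXH} found the exact symbol error rate of the box-relaxation decoder on real iid channels and left the complex case open. Thrampoulidis, Zadik and Polyanskiy \cite{TZP} bounded the error rate of the maximum-likelihood (ML) decoder on real channels and raised the same question.

For a convex decoder one may hope to solve both models and compare the answers. For the ML decoder this route is closed: the problem is non-convex, the replica method predicts symmetry breaking, and no rigorous formula is available even in the real case. In this paper we show that the answers agree without computing them.

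\subsection{Problem formulation}

We work in real coordinates. A codeword $x_0$ from a finite codebook $\Cc\subset\R^n$ is observed through
$$y=Ax_0+\sigma z\in\R^m,\qquad A=G/\sqrt n,$$
where $G$ is known to the receiver and $z\sim\Nn(0,I_m)$ is independent of $G$.

\noindent\textbf{Isotropic channels}. A centered Gaussian matrix $G\in\R^{m\times n}$ is \emph{isotropic with block size $k$} if it consists of iid blocks of $k$ rows and
$$Gw\sim\Nn(0,\|w\|^2I_m)\qquad\text{for every fixed }w\in\R^n.$$
The main examples are the following.
\begin{itemize}
\item The \emph{real channel} has iid $\Nn(0,1)$ entries and $k=1$. We denote it by $\Gb$.
\item The \emph{complex channel} is an $\frac m2\times\frac n2$ matrix of iid entries $a+ib$, with $a,b$ independent $\Nn(0,1)$. Each entry becomes $\left[\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right]$, and $k=2$. Uncoded QPSK corresponds to $\Cc=\{\pm1\}^n$.
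\item In the \emph{multiuser Alamouti channel} \cite{Ala}, a user with symbols $(s_1,s_2)$ and iid complex Gaussian gains $(h_1,h_2)$ to a receive antenna contributes $(h_1s_1+h_2s_2,\,-h_1\bar s_2+h_2\bar s_1)$ over two time slots. Here $k=4$.
\end{itemize}

\noindent\textbf{ML decoder and error rate}. The ML decoder returns $\hat x\in\arg\min_{x\in\Cc}\|y-Ax\|$, with any rule for ties. For codebooks on the sphere $\|x\|^2=n$ we measure its performance by
$$D:=\frac{\|\hat x-x_0\|^2}{4n}\in[0,1].$$
For a binary code $\Cc\subset\{\pm1\}^n$, this is exactly the bit error rate (BER). For PSK it is the normalized squared error.

\noindent\textbf{Standing assumptions}. Fix $L\ge2$. Throughout, $n\ge2$, block sizes are at most $L$, and $m/n$ and $\sigma$ lie in $[1/L,L]$. The letters $c,C$ denote positive constants that depend only on $L$ unless stated otherwise.

\subsection{Contribution and related work}

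Our main result is that the large-system ML error rate is the same on all isotropic channels. It holds at every signal-to-noise ratio (SNR) and for every code, with no assumption of replica symmetry or of a gap in the cost. It rests on a comparison of ML costs with an error of optimal order. At a coarser accuracy, we prove the comparison for all Gaussian min-max problems.

The analysis in \cite{TXH} uses the convex Gaussian min-max theorem (CGMT) \cite{TAH}, which builds on Gordon's inequality \cite{Gor}. Error formulas for convex relaxations with complex constellations appear in \cite{ASH,AS}. A CGMT for matrix variables \cite{MCGMT} and an asymptotic matrix Gordon inequality for non-convex sets \cite{MGor} have appeared recently. Results of this kind compare the decoder with a simpler auxiliary problem. Without convexity the comparison is one-sided and in general not tight, so it does not show that two channels have the same ML performance. We compare the two original problems directly, in both directions.

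The ML decoder was studied with the replica method by Tanaka \cite{Tan}. Rigorous replica formulas such as \cite{RP} concern the posterior mean under an iid prior, which is a different estimator. Papailiopoulos \cite{Pap} treats exact recovery on the real channel when the SNR grows like $\log n$, whereas our SNR is fixed. Equivalence of the real and complex models is not automatic for every performance measure. Jald\'en and Ottersten \cite{JO} report simulations suggesting that their diversity theorem for semidefinite relaxation fails on complex channels.

Our proof borrows several ideas. The soft-max interpolation is the standard one, as in \cite{ChSF}. Panchenko \cite{Pan} showed that generic perturbations make the overlap matrix of a vector spin glass symmetric in the limit. Lemma~\ref{lem:skew} is a quantitative statement in that spirit, and we derive it from a weighted form of the second-order Stein identity (cf.\ \cite{BZ}). The use of a statistically undetectable perturbation to force fluctuations follows Chatterjee \cite{ChLB}.

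\subsection{Paper organization}

Section~\ref{sec:ML} states the result for the ML decoder, and Section~\ref{sec:gen} treats general decoders. Section~\ref{sec:proof} contains the main technical result, Theorem~\ref{thm:cost}, and the proofs. Section~\ref{sec:conc} lists open questions. Two lemmas are proved in the Appendix.

\section{The ML Decoder on Isotropic Channels}\label{sec:ML}

\subsection{Equivalence of error rates}

Let $D$ and $D'$ be the ML error rates on two isotropic channels of the same size, with the same codebook and noise level.

\begin{thm}[ML error rate]\label{thm:main}
For all $\eta,\eps\in(0,1)$ there are $\eps'>0$ and $n_0$, depending only on $L,\eta,\eps$, with the following property. Let $n\ge n_0$, and let $\Cc$ be any set of at most $e^{Ln}$ points on the sphere $\|x\|^2=n$. Then, for every $x_0\in\Cc$ and $p\in[0,1]$,
\begin{align}
\Pro(D>p)\le\eps'\ &\Longrightarrow\ \Pro(D'>p+\eta)\le\eps,\label{eq:up}\\
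\Pro(D<p)\le\eps'\ &\Longrightarrow\ \Pro(D'<p-\eta)\le\eps.\label{eq:down}
\end{align}
\end{thm}

For a sequence of systems with $n\to\infty$, define the upper and lower limits in probability
$$D^+:=\inf\{p:\Pro(D>p)\to0\},\qquad D^-:=\sup\{p:\Pro(D<p)\to0\}.$$

\begin{cor}[Large-system limit]\label{cor:main}
Take any sequence of codebooks as in Theorem~\ref{thm:main}, and draw $x_0$ from any distribution on $\Cc$, independently of the channel and the noise. Then $D^+$ and $D^-$ are the same for all isotropic channels. In particular, the ML error rate converges in probability to $p$ on the complex channel if and only if it does so on the real channel.
\end{cor}

\begin{proof}
Suppose $\Pro(D>p)\to0$. By Markov's inequality, the codewords with $\Pro(D>p\mid x_0)>\eps'$ have vanishing total probability. Then \eqref{eq:up} gives $\limsup\Pro(D'>p+\eta)\le\eps$ for all $\eta,\eps$. Exchanging the channels shows that the upper limits agree. The lower limits are treated in the same way using \eqref{eq:down}.
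\end{proof}

We make two remarks.

\subsubsection{Coded transmission} No structure is required of the code. Taking $p=0$, a sequence of binary codes has vanishing ML bit error rate with QPSK on the complex channel exactly when it does with BPSK on the real channel. The two channels therefore have the same decoding threshold for every code.

\subsubsection{Phase transitions} No value of the SNR is excluded. If the error rate jumps at some SNR, the upper and lower limits still agree across channels at that point. The corollary also applies along every subsequence.

\subsection{Comparison to the matched filter bound}

Let $\Cc=\{\pm1\}^n$, $m/n=\delta$ and $\mathrm{SNR}=1/\sigma^2$, and let $Q$ be the standard normal tail function. For the real channel, \cite[Thm.~3.1]{TZP} gives $D^+\le\theta_0$, where $\theta_0$ is the largest root in $(0,1)$ of
$$\sqrt{\delta(4\theta+\sigma^2)}-\sqrt{2/\pi}\,e^{-(Q^{-1}(\theta))^2/2}=\sigma\sqrt\delta.$$
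By Corollary~\ref{cor:main}, the same bound holds for QPSK on the complex and Alamouti channels, as will any future improvement of it. For $\delta>0.9251$ and any $\eta>0$, \cite[Prop.~A.2]{TZP} shows that $\theta_0\le(1+o(1))\,Q(\sqrt{\delta\,\mathrm{SNR}}-\eta)$ at high SNR. So on these channels too, the ML decoder has no asymptotic SNR loss relative to the matched filter bound $Q(\sqrt{\delta\,\mathrm{SNR}})$.

\section{Extension to General Decoders}\label{sec:gen}

Let $T$ be any nonempty subset of the unit ball of $\R^n$. For each $w\in T$, let $\varphi_w:\R^m\to\R$ be $1$-Lipschitz, and assume $\inf_w\varphi_w(0)>-\infty$. Define
$$\Phi(G):=\inf_{w\in T}\varphi_w(Gw).$$
The choice $\varphi_w(v)=\max_{u\in S}\{u^Tv+\psi(w,u)\}$, with $S$ in the unit ball, gives the primary optimization of the CGMT. Here none of $T$, $S$, $\psi$ has to be convex.

\begin{thm}[General min-max problems]\label{thm:gen}
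For every isotropic $G$,
$$|\E\Phi(G)-\E\Phi(\Gb)|\le Cn^{2/5}\log n.$$
\end{thm}

The natural scale of $\Phi$ is $\sqrt n$, and its fluctuations are $O(1)$. Hence, if two constrained optimal values are separated by a margin of order $\sqrt n$ on the real channel, they are separated on every isotropic channel, and conversely. Such margins are how the CGMT locates minimizers, so its conclusions carry over, including the error formula of \cite{TXH} for QPSK. Losses that involve the noise are handled by conditioning on $z$.

Isotropy cannot be dropped. Suppose $G$ is tiled by iid copies of a fixed centered Gaussian block $B$ and is not isotropic. Then $a^TBv$ has variance different from $1$ for some unit vectors $a,v$. Let $T$ consist of the unit vector made of equal multiples of $v$. Let $\varphi$ be the sum of the absolute projections onto $a$ of the blocks of its argument, divided by $\sqrt m$. The two expectations then differ by order $\sqrt n$. Thus a tiled Gaussian channel is equivalent to the real one for all problems of this form if and only if it is isotropic.

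\section{Proof of Main Result}\label{sec:proof}

We use the smooth loss $\rho(r):=\sqrt{m+\|r\|^2}$, which has the same minimizers as $\|r\|$. Its gradient is $u(r)=r/\rho(r)$, and $0\preceq\nabla^2\rho\preceq I/\sqrt m$. Therefore $\|u(r)\|\le1$ and
\begin{equation}\label{eq:taylor}
0\le\rho(r+\Delta)-\rho(r)-u(r)^T\Delta\le\frac{\|\Delta\|^2}{2\sqrt m}.
\end{equation}

Let $G$ be isotropic. Taking the $p$-th row of every block gives an iid matrix, for each $p\le k$. It follows that $\E\|G\|_{\rm op}^2\le Cn$ and that the covariance operator of $G$ has norm at most $k$. By Gaussian concentration, every $C$-Lipschitz function $X$ of $(G,z)$ satisfies
\begin{equation}\label{eq:conc}
\Pro(|X-\E X|\ge t)\le2e^{-ct^2},\qquad\operatorname{Var}X\le C.
\end{equation}

\subsection{Main technical result}

Call $T\subset\R^n$ \emph{admissible} if it is nonempty, has at most $e^{Ln}$ points, and lies in the ball of radius $L$. Write
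$$r_w:=\sigma z-Gw,\qquad u_w:=u(r_w),\qquad V(G):=\min_{w\in T}\rho(r_w).$$
The ML problem has this form with $w=(x-x_0)/\sqrt n$.

\begin{thm}[ML cost]\label{thm:cost}
For every admissible $T$ and isotropic $G$, we have $|\E V(G)-\E V(\Gb)|\le C$. Consequently,
\begin{equation}\label{eq:cost}
\Big|\E\min_{w\in T}\|\sigma z-Gw\|^2-\E\min_{w\in T}\|\sigma z-\Gb w\|^2\Big|\le C\sqrt n.
\end{equation}
\end{thm}

The second statement follows from the first, since $\E V^2=(\E V)^2+O(1)$ and $\E V\le C\sqrt n$.

The order $\sqrt n$ in \eqref{eq:cost} is optimal. Take $T=\{w,iw\}$ with $\|w\|=1$. The difference of the two squared residuals is centered and asymptotically normal. Its variance is $8\sigma^2m$ on the complex channel and $(8\sigma^2+4)m$ on the real one. Since $\min(a,b)=\frac12(a+b-|a-b|)$, the expected minima differ by order $\sqrt n$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

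Theorem~\ref{thm:cost} transfers any gap between costs that is large compared with their fluctuations. We show that such a gap must be present whenever the error rate lies on one side of a threshold with high probability.

For $x\in\Cc$ let $t(x):=1-x^Tx_0/n\in[0,2]$, so that $D=t(\hat x)/2$. For $t_*\in[0,2]$ put
$$S_+:=\{x\in\Cc:t(x)\ge t_*+\eta\},\qquad S_-:=\{x\in\Cc:t(x)\le t_*-\eta\},$$
and assume that both sets are nonempty. Define
$$V_\pm(y):=\min_{x\in S_\pm}\rho(y-Ax),\qquad d:=Ax_0-\frac{t_*}{\sigma}z.$$
The next lemma, proved in the Appendix, says that moving $y$ along $d$ affects the two sets in opposite ways.

\begin{lem}\label{lem:dir}
There is $c_\eta>0$, depending only on $L$ and $\eta$, such that the following holds on every isotropic channel with probability $1-o(1)$, uniformly in $\Cc,x_0,t_*$. For either sign, every $x\in S_\pm$ with $\rho(y-Ax)\le V_\pm(y)+c_\eta\sqrt n$ satisfies
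$$\pm\,u(y-Ax)^Td\ge c_\eta\sqrt n.$$
\end{lem}

\subsubsection{A bounded gap can be reversed}
We claim that for every $R\ge0$ there is $q(R)\in(0,1)$, depending also on $L$ and $\eta$, such that for large $n$,
\begin{equation}\label{eq:anti}
\E V_+-\E V_-\le R\ \Longrightarrow\ \Pro(V_+<V_-)\ge q(R).
\end{equation}
The same holds with the signs exchanged.

By \eqref{eq:conc}, the hypothesis gives $V_+(y)-V_-(y)\le R+C_0$ with probability at least $3/4$, for some $C_0=C_0(L)$. Set
$$\kappa:=(R+C_0+1)/c_\eta,\qquad h:=-\kappa/\sqrt n,\qquad y':=y+hd.$$
We work on the event of Lemma~\ref{lem:dir}, intersected with $\{\|d\|\le C\sqrt n\}$. Applying \eqref{eq:taylor} at a minimizer of $V_+(y)$ gives
$$V_+(y')\le V_+(y)-c_\eta\kappa+C\kappa^2/\sqrt n.$$
Next let $x$ attain $V_-(y')$. Then $\rho(y-Ax)\le V_-(y)+2|h|\|d\|\le V_-(y)+C\kappa$, so the lemma applies to $x$ for large $n$. By \eqref{eq:taylor},
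$$V_-(y')\ge\rho(y-Ax)+h\,u(y-Ax)^Td\ge V_-(y).$$
Hence $V_+(y')<V_-(y')$ with probability at least $1/2$ for large $n$.

Let $P$ and $P'$ be the laws of $(A,y)$ and $(A,y')$. Given $A$, we have $y'\sim\Nn((1+h)Ax_0,\gamma\sigma^2I)$ with $\gamma=(1-ht_*/\sigma^2)^2$. For large $n$,
$$\mathrm{KL}(P'\|P)=\frac{h^2m}{2\sigma^2}+\frac m2(\gamma-1-\log\gamma)\le C\kappa^2.$$
Every event $E$ satisfies $P'(E)\log(1/P(E))\le\mathrm{KL}(P'\|P)+\log2$. Taking $E=\{V_+<V_-\}$ proves \eqref{eq:anti} with $q(R)=\frac14e^{-2C\kappa^2}$. The version with the signs exchanged follows by taking $h=\kappa/\sqrt n$.

\subsubsection{Transferring the gap}
To prove \eqref{eq:up}, we may assume that some codeword has $t(x)/2\ge p+\eta$. Take $t_*=2p+\eta$, so that
$$S_-=\{t/2\le p\}\ni x_0,\qquad S_+=\{t/2\ge p+\eta\}.$$
Let $\eps'=q(R)/2$, with $R$ to be chosen. The event $V_+<V_-$ forces $D>p$. So $\Pro(D>p)\le\eps'$ and \eqref{eq:anti} imply $\E V_+-\E V_->R$ on the first channel.

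By Theorem~\ref{thm:cost}, this difference exceeds $R-C$ on the second channel. By \eqref{eq:conc}, we can choose $R=R(L,\eps)$ so that $V_+>V_-$ there with probability at least $1-\eps$. On that event $\hat x\notin S_+$, which proves \eqref{eq:up}.

For \eqref{eq:down}, take $S_-=\{t/2\le p-\eta\}$ and $S_+=\{t/2\ge p\}$. If $S_-$ is empty the conclusion is trivial, and if $S_+$ is empty the hypothesis fails. Otherwise, repeat the argument with the signs exchanged. \hfill$\square$

\subsection{Interpolation and antisymmetric forms}

Let $b_1,\dots,b_k\in\R^n$ be the rows of one block of $G$. Isotropy gives $\E b_pb_p^T=I$. For $p\ne q$ it gives $w^T\E[b_pb_q^T]w=0$ for all $w$. So $\E b_pb_q^T$ is antisymmetric, and its norm is at most $1$ by Cauchy--Schwarz. Indexing the pairs $p<q$ by $j$, we obtain
\begin{equation}\label{eq:cov}
\E(u^TGw)(u'^TGw')=(u^Tu')(w^Tw')+\sum_j(u^TK_ju')(w^TJ_jw').
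\end{equation}
Here $J_j=\E b_pb_q^T$, and $u^TK_ju'$ is the sum over blocks of $u_pu'_q-u_qu'_p$. There are at most $L^2$ indices $j$, and all $J_j,K_j$ are antisymmetric with norm at most $1$. The sum in \eqref{eq:cov} is the only difference between $G$ and $\Gb$.

Take $G$ and $\Gb$ independent and set $G_\lambda:=\sqrt\lambda\,G+\sqrt{1-\lambda}\,\Gb$, which is isotropic for each $\lambda\in[0,1]$. Let $T$ be a finite subset of the ball of radius $L$. Let $f_w:\R^m\to\R$ be $1$-Lipschitz, with bounded derivatives of all positive orders. We allow $f_w$ to depend, in a $C$-Lipschitz way, on an independent standard Gaussian vector. For $\beta\ge2$ define
$$F_\lambda:=\frac1\beta\log\sum_{w\in T}e^{\beta f_w(G_\lambda w)}.$$
Brackets $\av{\cdot}$ denote the average over independent samples $w,w'$ drawn with weights proportional to the summands. Inside brackets, $u=\nabla f_w(G_\lambda w)$ and $u'=\nabla f_{w'}(G_\lambda w')$.

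Let $\mu_\lambda$ be the unique solution of $\E\tanh(F_\lambda-\mu_\lambda)=0$, and put $\theta_\lambda:=\tanh'(F_\lambda-\mu_\lambda)\in(0,1]$. Finally, define
$$\mathcal U_j(\lambda):=\beta\,\E\big[\theta_\lambda\av{(u^TK_ju')^2}\big],\qquad\mathcal W_j(\lambda):=\beta\,\E\big[\theta_\lambda\av{(w^TJ_jw')^2}\big].$$

\begin{lem}[Interpolation]\label{lem:interp}
We have $\displaystyle|\E F_1-\E F_0|\le C+C\sum_j\int_0^1\sqrt{\mathcal U_j(\lambda)\mathcal W_j(\lambda)}\,d\lambda$.
\end{lem}

\begin{proof}
Gaussian concentration gives $\operatorname{Var}F_\lambda\le v^2$ with $v=v(L)$. So $|F_\lambda-\E F_\lambda|\le2v$ with probability at least $3/4$. Since $\frac34\tanh1>\frac14$, it follows that
\begin{equation}\label{eq:loc}
|\mu_\lambda-\E F_\lambda|\le2v+1,\qquad\E\theta_\lambda\ge\tfrac34\tanh'(4v+1).
\end{equation}
The derivatives of $F=F_\lambda$ with respect to the entries of $G_\lambda$ are $\partial_{ab}F=\av{u_aw_b}$ and
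$$\partial_{ab}\partial_{a'b'}F=\av{(\nabla^2f_w)_{aa'}w_bw_{b'}}+\beta\av{u_au_{a'}w_bw_{b'}}-\beta\av{u_aw_b}\av{u_{a'}w_{b'}}.$$
By \eqref{eq:cov}, the $\lambda$-derivative of the covariance of $G_\lambda$ is $\sum_j(K_j)_{aa'}(J_j)_{bb'}$. The first two terms above vanish when contracted with this tensor, because $w^TJ_jw=0$. Gaussian integration by parts therefore gives, for fixed $\mu$ and $0<\lambda<1$,
$$\frac{\partial}{\partial\lambda}\E\tanh(F_\lambda-\mu)=\frac12\sum_j\E\Big[(\tanh''-\beta\tanh')(F_\lambda-\mu)\,\av{(u^TK_ju')(w^TJ_jw')}\Big].$$
Now use $|\tanh''|\le2\tanh'$, the implicit function theorem and Cauchy--Schwarz:
$$\Big|\frac{d\mu_\lambda}{d\lambda}\Big|\,\E\theta_\lambda\le\sum_j\sqrt{\mathcal U_j\mathcal W_j}.$$
Since $\mu_\lambda$ is continuous on $[0,1]$, integrating and using \eqref{eq:loc} completes the proof.
\end{proof}

The trivial bound on $\mathcal U_j$ and $\mathcal W_j$ is of order $\beta$. The next lemma gives a bound that does not depend on $\beta$. For linear functions $g_w$ it does not depend on the dimension either.

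\begin{lem}[Antisymmetric overlaps]\label{lem:skew}
Let $\xi\sim\Nn(0,I_N)$. Let $g_w:\R^N\to\R$, $w\in T$, be finitely many functions with bounded derivatives of all positive orders, such that
$$\|\nabla g_w\|\le\ell,\qquad-\alpha I\preceq\nabla^2g_w\preceq0.$$
For $\beta\ge1$ put $F=\beta^{-1}\log\sum_we^{\beta g_w(\xi)}$. Let $a,a'$ be the gradients $\nabla g_w(\xi)$ at two independent samples from the associated weights. Then, for every antisymmetric $J$ of norm at most $1$ and every $\mu\in\R$,
$$\beta\,\E\big[\tanh'(F-\mu)\av{(a^TJa')^2}\big]\le2(3+\alpha)\ell^2+12\alpha(\ell\sqrt N+\alpha N).$$
\end{lem}

\begin{proof}
Put $H=\nabla^2F$, $v=J\nabla F$, $\chi=2+\tanh(F-\mu)$ and $\chi'=\tanh'(F-\mu)$. Antisymmetry gives $\operatorname{div}v=0$ and $v^T\nabla F=0$, so $\operatorname{div}(\chi v)=0$. The Jacobian of $v$ is $JH$. Integrating by parts once,
$$\E[\chi(\xi^Tv)^2]=\E[\chi\,v^T\nabla(\xi^Tv)]=\E[\chi\|v\|^2]+\E[\chi\,\xi^TJHv].$$
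We have $\nabla F^TJHv=-v^THv$. Also, because $\operatorname{div}v=0$,
$$\operatorname{div}(JHv)=\tr(JHJH)=-\tr(HJHJ^T).$$
Integrating the term $\E[\chi\,\xi^TJHv]$ by parts thus gives the identity
\begin{equation}\label{eq:id}
\E[\chi'\,v^THv]+\E[\chi\tr(HJHJ^T)]+\E[\chi(\xi^Tv)^2]=\E[\chi\|v\|^2].
\end{equation}
Its right side is at most $3\ell^2$.

Now $\nabla F=\av a$ and $H=\beta\Sigma-P$, where $\Sigma$ is the covariance of $a$ under $\av\cdot$ and $0\preceq P\preceq\alpha I$. Hence
$$v^THv\ge\beta v^T\Sigma v-\alpha\ell^2,\qquad\tr(HJHJ^T)\ge\beta^2\tr(\Sigma J\Sigma J^T)-2\alpha\beta\tr\Sigma.$$
Moreover,
$$\E[\beta\tr\Sigma]=\E[\xi^T\nabla F]+\E\tr P\le\ell\sqrt N+\alpha N.$$
Substitute these bounds into \eqref{eq:id} and use $\chi'\le1\le\chi\le3$ and $\beta\ge1$. This gives
$$\beta\,\E\big[\chi'\big(v^T\Sigma v+\tr(\Sigma J\Sigma J^T)\big)\big]\le(3+\alpha)\ell^2+6\alpha(\ell\sqrt N+\alpha N).$$
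Finally, expanding $a$ and $a'$ about their mean shows that
$$\av{(a^TJa')^2}=2v^T\Sigma v+\tr(\Sigma J\Sigma J^T),$$
and both terms are nonnegative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

Take an $n^{-1/2}$-net of the unit ball with at most $(3\sqrt n)^n$ points, and assign each $w\in T$ to a nearest net point. Replace $T$ by the net points used, and give each the infimum of the losses assigned to it. The new losses are $1$-Lipschitz, and $\Phi$ changes by at most $\|G\|_{\rm op}/\sqrt n$. Convolving the losses with a smooth probability density supported in the unit ball changes $\Phi$ by at most $1$. So, at a cost $C$, we may assume that the losses are smooth and that $\log|T|\le Cn\log n$.

Let $\xi\sim\Nn(0,I_n)$ be independent of the matrices, let $0<s\le1$, and set $f_w(v)=-\varphi_w(v)+s\,\xi^Tw$. Then
$$|F_\lambda+\Phi(G_\lambda)|\le s\|\xi\|+\beta^{-1}\log|T|.$$
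Conditionally on $G_\lambda$, apply Lemma~\ref{lem:skew} in the variable $\xi$, with $a=sw$, $\ell=s$ and $\alpha=0$. It gives $\mathcal W_j\le6/s^2$. Trivially $\mathcal U_j\le\beta$. By Lemma~\ref{lem:interp},
$$|\E\Phi(G)-\E\Phi(\Gb)|\le C\Big(1+s\sqrt n+\frac{n\log n}{\beta}+\frac{\sqrt\beta}{s}\Big).$$
Choose $\beta=2n^{3/5}$ and $s=n^{-1/10}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cost}}

\subsubsection{Strategy}
The preceding proof added a random linear term and paid $s\sqrt n$ for it. For the ML cost no added term is needed. The noise $z$ controls $\mathcal U_j$, and the component of $\Gb$ in the direction of $z$ controls $\mathcal W_j$. The second bound needs the residuals of good codewords to be correlated with the noise. This is the content of the next lemma, which is proved in the Appendix using Theorem~\ref{thm:gen}.

\begin{lem}\label{lem:align}
There is $c_1=c_1(L)>0$ such that the following holds for every admissible $T$ and isotropic $G$, with probability at least $1-Ce^{-cn}$. Every $w\in T$ with $\rho(r_w)\le V(G)+c_1\sqrt n$ satisfies $u_w^Tz/\|z\|\ge c_1$.
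\end{lem}

We may assume that $n$ is large, since $0\le\E V\le C\sqrt n$. In Lemma~\ref{lem:interp} take $f_w(v)=-\rho(\sigma z-v)$ and $\beta=n$. Then $|F_\lambda+V(G_\lambda)|\le L$, and $u=u(\sigma z-G_\lambda w)$.

\subsubsection{Bounding $\mathcal U_j$}
Condition on $G_\lambda$ and apply Lemma~\ref{lem:skew} in the variable $z$. Here $a=-\sigma u$, $\ell=\sigma$, $\alpha=\sigma^2/\sqrt m$ and $N=m$. This gives $\mathcal U_j(\lambda)\le C$.

\subsubsection{Bounding $\mathcal W_j$}
Let $e=z/\|z\|$ and $\xi=\Gb^Te$. Conditionally on $z$, $G$ and $(I-ee^T)\Gb$, the vector $\xi$ is standard Gaussian. The residual $\sigma z-G_\lambda w$ is then a fixed vector minus $\sqrt{1-\lambda}\,(\xi^Tw)e$. So Lemma~\ref{lem:skew} applies in the variable $\xi$, with
$$a=\sqrt{1-\lambda}\,(e^Tu)w,\qquad\ell=L\sqrt{1-\lambda},\qquad\alpha=\frac{(1-\lambda)L^2}{\sqrt m},\qquad N=n.$$
The right side of that lemma is at most $C(1-\lambda)$. Dividing by $(1-\lambda)^2$, we get
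\begin{equation}\label{eq:W}
\beta\,\E\big[\theta_\lambda\av{(e^Tu)^2(e^Tu')^2(w^TJ_jw')^2}\big]\le\frac{C}{1-\lambda}.
\end{equation}
Apply Lemma~\ref{lem:align} to $G_\lambda$. On its event, the points with $e^Tu<c_1$ have total weight at most $e^{Ln-c_1\beta\sqrt n}\le e^{-n}$. Therefore \eqref{eq:W} yields
$$\mathcal W_j(\lambda)\le\frac{C}{c_1^4(1-\lambda)}+\beta L^4\big(2e^{-n}+Ce^{-cn}\big)\le\frac{C}{1-\lambda}.$$

\subsubsection{Completing the proof}
The function $(1-\lambda)^{-1/2}$ is integrable on $[0,1]$. Lemma~\ref{lem:interp} now gives $|\E F_1-\E F_0|\le C$, and the theorem follows. \hfill$\square$

\section{Discussion and Future Work}\label{sec:conc}

The large-system ML error rate on the complex and Alamouti channels is now reduced to the real iid case. We have not computed this rate, nor proved that it converges. Any result on either question for one isotropic channel will apply to all of them.

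Theorem~\ref{thm:main} uses the fact that $D$ is a linear function of $\hat x$, which is what allows a small change in the transmit amplitude to reveal it. For constellations such as 16-QAM, Theorem~\ref{thm:cost} still applies, but it transfers the symbol error rate only when the relevant gap in $\E V$ tends to infinity. Removing this condition is a natural next step. We also do not know the best error term in Theorem~\ref{thm:gen}, or how fast the block size may grow with $n$.

{\small
\begin{thebibliography}{99}
\bibitem{TXH} C.~Thrampoulidis, W.~Xu and B.~Hassibi, ``Symbol error rate performance of box-relaxation decoders in massive MIMO,'' \emph{IEEE Trans. Signal Process.}, vol.~66, no.~13, 2018; arXiv:1711.11215.
\bibitem{TZP} C.~Thrampoulidis, I.~Zadik and Y.~Polyanskiy, ``A simple bound on the BER of the MAP decoder for massive MIMO systems,'' arXiv:1903.03949, 2019.
\bibitem{Ala} S.~M. Alamouti, ``A simple transmit diversity technique for wireless communications,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~16, no.~8, 1998.
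\bibitem{TAH} C.~Thrampoulidis, E.~Abbasi and B.~Hassibi, ``Precise error analysis of regularized M-estimators in high dimensions,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~8, 2018.
\bibitem{Gor} Y.~Gordon, ``Some inequalities for Gaussian processes and applications,'' \emph{Israel J. Math.}, vol.~50, 1985.
\bibitem{ASH} E.~Abbasi, F.~Salehi and B.~Hassibi, ``Performance analysis of convex data detection in MIMO,'' in \emph{Proc. IEEE ICASSP}, 2019.
\bibitem{AS} A.~M. Alrashdi and H.~Sifaou, ``Performance analysis of regularized convex relaxation for complex-valued data detection,'' arXiv:2107.02288, 2021.
\bibitem{MCGMT} ``A convex Gaussian min-max theorem for matrix variables,'' arXiv:2612.44434.
\bibitem{MGor} ``A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures,'' arXiv:2612.20278.
\bibitem{Tan} T.~Tanaka, ``A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~11, 2002.
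\bibitem{RP} G.~Reeves and H.~D. Pfister, ``The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{Pap} D.~Papailiopoulos, ``Polynomial-time MIMO detection at the maximum-likelihood threshold,'' arXiv:2609.19405, 2026.
\bibitem{JO} J.~Jald\'en and B.~Ottersten, ``The diversity order of the semidefinite relaxation detector,'' arXiv:cs/0606083, 2006.
\bibitem{ChSF} S.~Chatterjee, ``An error bound in the Sudakov--Fernique inequality,'' arXiv:math/0510424, 2005.
\bibitem{Pan} D.~Panchenko, ``Free energy in the mixed $p$-spin models with vector spins,'' \emph{Ann. Probab.}, vol.~46, no.~2, 2018.
\bibitem{BZ} P.~C. Bellec and C.-H. Zhang, ``Second-order Stein: SURE for SURE and other applications in high-dimensional inference,'' \emph{Ann. Statist.}, vol.~49, no.~4, 2021.
\bibitem{ChLB} S.~Chatterjee, ``A general method for lower bounds on fluctuations of random variables,'' \emph{Ann. Probab.}, vol.~47, no.~4, 2019.
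\end{thebibliography}}

\appendix

The proofs below use Theorem~\ref{thm:gen} but not Theorem~\ref{thm:cost}. After rescaling $T$ and conditioning on $z$, that theorem gives
\begin{equation}\label{eq:rough}
\E V(G)=\E V(\Gb)+o(\sqrt n),
\end{equation}
uniformly over admissible $T$ and isotropic $G$. When a noise level or a radius leaves its range by a bounded factor, we apply our results with a larger $L$.

\subsection{The cost increases with the noise}

For an admissible $T$, let $U(s):=\E\min_{w\in T}\rho(\sqrt s\,z-\Gb w)$.

\begin{lem}\label{lem:mono}
There is $c_0=c_0(L)\in(0,1]$ such that, for $L^{-2}\le s\le s'\le L^2$,
$$U(s')-U(s)\ge c_0(s'-s)\sqrt n-C.$$
\end{lem}

\begin{proof}
Write $s=\sigma^2$, $s'=\sigma^2+b^2$ with $b\ge0$, and $r_w=\sigma z-\Gb w$.

\emph{Step 1: residuals are large.} Each $r_w$ has law $\Nn(0,(\sigma^2+\|w\|^2)I)$, and $\Pro(\chi_m^2\le\tau m)\le(e\tau)^{m/2}$ for $0<\tau<1$. Take $\tau=\tau(L)$ small and apply a union bound. With probability at least $1-e^{-n}$, we then have $\|u_w\|\ge c$ for all $w\in T$. Call this event $E$.

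\emph{Step 2: a linear term has only a quadratic effect.} Let $\xi\sim\Nn(0,I_n)$ be independent of $(z,\Gb)$. We claim that, for $0\le h\le1$,
\begin{equation}\label{eq:susc}
\E\min_w\{\rho(r_w)-h\,\xi^Tw\}\ge U(s)-Ch^2\sqrt n-C.
\end{equation}
Let $(\tilde r_w)$ be an independent copy of the process $(r_w)$, and let $a\ge0$. The process $(r_w+a\tilde r_w)$ has the law of $\sqrt{1+a^2}\,(r_w)$. Since $\rho$ increases with the norm, \eqref{eq:taylor} gives
\begin{equation}\label{eq:copy}
U(s)\le\E\min_w\rho(r_w+a\tilde r_w)\le\E\min_w\{\rho(r_w)+a\,u_w^T\tilde r_w\}+Ca^2\sqrt n.
\end{equation}
Given $(z,\Gb)$, the process $u_w^T\tilde r_w$ is centered Gaussian. Its increment between $w$ and $w'$ has variance
$$\sigma^2\|u_w-u_{w'}\|^2+\|u_ww^T-u_{w'}w'^T\|_F^2.$$
By the triangle inequality,
$$\|u_w\|\,\|w-w'\|\le\|u_ww^T-u_{w'}w'^T\|_F+L\|u_w-u_{w'}\|.$$
So on $E$ that variance is at least $c_2^2\|w-w'\|^2$, for some $c_2=c_2(L)>0$.

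We use the Sudakov--Fernique inequality in the following form \cite{ChSF}: if Gaussian vectors $X,Y$ have equal means and $\E(X_i-X_j)^2\le\E(Y_i-Y_j)^2$ for all $i,j$, then $\E\max X_i\le\E\max Y_i$. With $a=h/c_2$, it shows that on $E$ the conditional expectation of the last minimum in \eqref{eq:copy} is at most that of the minimum in \eqref{eq:susc}. Off $E$, the two conditional expectations differ by at most $C\sqrt n$. This proves \eqref{eq:susc}.

\emph{Step 3: adding a row.} Append the row $\xi^T$ to $\Gb$ to form $\Gb^+$. For a deterministic $v\in\R^{m+1}$ put
$$\Psi(v):=\E\min_w\sqrt{m+\|v-\Gb^+w\|^2}.$$
By rotational invariance, $\Psi(v)$ is a $1$-Lipschitz function of $\|v\|$. Let $v_1=(\sigma z,b\sqrt m)$ and $v_2=\sqrt{s'}(z,z_{m+1})$, where $z_{m+1}$ is an independent standard Gaussian. Both norms are within $C$ of $\sqrt{s'm}$ in $L^1$, so $\E\Psi(v_1)\le\E\Psi(v_2)+C$. Evaluating at the minimizer for the first $m$ rows, which is independent of the last row, gives $\E\Psi(v_2)\le U(s')+C$.

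On the other hand, by Cauchy--Schwarz,
$$\sqrt{\rho(r_w)^2+(b\sqrt m-\xi^Tw)^2}\ge\frac{\rho(r_w)+hb\sqrt m-h\,\xi^Tw}{\sqrt{1+h^2}}.$$
Combining these bounds with \eqref{eq:susc} and $U(s)\le C\sqrt n$, we find that for $0\le h\le1$,
$$U(s')\ge U(s)+hb\sqrt{m/2}-Ch^2\sqrt n-C.$$
Take $h$ to be a sufficiently small constant multiple of $b$.
\end{proof}

\subsection{From costs to near-minimizers}

Let $T$ be admissible and $G$ isotropic. Let $d=\nu z+Gv$, where $\nu$ and $v$ are deterministic with $|\nu|\le2L$ and $\|v\|\le1$. Put $V_h:=\min_{w\in T}\rho(r_w+hd)$.

\begin{lem}\label{lem:near}
For each $a\in(0,1]$ there is $h_a\in(0,1/(4L^2)]$, depending only on $a$ and $L$, with the following property. Suppose that $h=\pm h_a$ and $\E V_h-\E V_0\ge a|h|\sqrt n$. Then, with probability at least $1-Ce^{-c'n}$ for some $c'=c'(a,L)>0$, every $w\in T$ with $\rho(r_w)\le V_0+a|h|\sqrt n/4$ satisfies
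$$\operatorname{sign}(h)\,u_w^Td\ge a\sqrt n/4.$$
\end{lem}

\begin{proof}
By \eqref{eq:conc}, with the stated probability we have $V_h-V_0\ge\frac34a|h|\sqrt n$ and $\|d\|^2\le Cn$. For such $w$, \eqref{eq:taylor} then gives
$$h\,u_w^Td\ge V_h-\rho(r_w)-Ch^2\sqrt n\ge\big(\tfrac12a|h|-Ch^2\big)\sqrt n.$$
It suffices to take $h_a\le a/(4C)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:align}}

We may assume that $n$ is large. Take $d=z$, $a=c_0/L$ and $h=h_a$. By \eqref{eq:rough} and Lemma~\ref{lem:mono},
$$\E V_h-\E V_0=U((\sigma+h)^2)-U(\sigma^2)+o(\sqrt n)\ge2c_0\sigma h\sqrt n-o(\sqrt n)\ge ah\sqrt n.$$
Apply Lemma~\ref{lem:near}, together with the bound $\|z\|\le2\sqrt m$, which fails with probability at most $e^{-cn}$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:dir}}

Let $a=c_0\eta$. Take $h=h_a$ when treating $S_+$ and $h=-h_a$ when treating $S_-$. Split $S_\pm$ into at most $2/\gamma+1$ nonempty pieces, on each of which $t(x)$ varies by at most $\gamma:=ah_a/(4\sqrt L)$. A near-minimizer over $S_\pm$ is a near-minimizer over its own piece, with the same tolerance. So it suffices to treat one piece $S$. Let $t_0$ be a value of $t$ on $S$. Then $h(t_0-t_*)\ge|h|\eta$.

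Put $e_0=x_0/\sqrt n$, and write $x/\sqrt n=(1-t(x))e_0+x^\perp$ with $x^\perp\perp e_0$. With $\sigma_h:=\sigma-ht_*/\sigma\ge\sigma/2$, we have
\begin{equation}\label{eq:res}
y+hd-Ax=\sigma_hz+(t(x)+h)Ge_0-Gx^\perp.
\end{equation}
Let $V_h$ be the minimum of $\rho$ at \eqref{eq:res} over $x\in S$. By \eqref{eq:rough}, replacing $G$ by $\Gb$ changes $\E V_h$ by $o(\sqrt n)$. Replacing $t(x)$ by $t_0$ changes it by at most $\gamma\sqrt m$.

After these replacements, $\sigma_hz+(t_0+h)\Gb e_0$ is independent of the family $(\Gb x^\perp)_{x\in S}$. Its law is $\Nn(0,s_hI)$, where
$$s_h=\sigma_h^2+(t_0+h)^2=s_0+2h(t_0-t_*)+h^2(1+t_*^2/\sigma^2)\ge s_0+2|h|\eta$$
and $s_0=\sigma^2+t_0^2$. Thus $|\E V_h-U(s_h)|\le\gamma\sqrt m+o(\sqrt n)$, where $U$ refers to the set $\{x^\perp:x\in S\}$. The same holds at $h=0$. By Lemma~\ref{lem:mono}, for large $n$,
$$\E V_h-\E V_0\ge2a|h|\sqrt n-2\gamma\sqrt m-o(\sqrt n)\ge a|h|\sqrt n.$$
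Now apply Lemma~\ref{lem:near} with $T=\{(x-x_0)/\sqrt n:x\in S\}$, $\nu=-t_*/\sigma$ and $v=e_0$. A union bound over the pieces proves the lemma with $c_\eta=ah_a/4$. \hfill$\square$

\end{document}
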